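\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\B}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Proj}{\operatorname{\mathbf{P}}}
\newcommand{\reg}{\mathrm{regret}}

\begin{document}

\title{Bandit gradient descent by reflection:\\ a regret bound without calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bandit convex optimization, a player picks points from a convex set and sees only one value of each round's convex cost function. Flaxman, Kalai and McMahan proved that a randomized form of gradient descent has expected regret $O(n^{5/6})$ over $n$ rounds for bounded costs, and $O(n^{3/4})$ for Lipschitz costs. Their proof, like the later ones we know, uses the divergence theorem to identify the expected step with an average of gradients.

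We prove both theorems, for the same algorithm and the same parameters, without taking a derivative. We pair each random direction with its mirror image. The pair determines a line that passes close to the best fixed point, and along that line we need only the fact that chord slopes of a convex function are nondecreasing.
\end{abstract}

\section{Introduction}

Suppose that we stand at a point $y\in\reals^d$ and may evaluate a convex function $f$ just once. We draw a random unit vector $u$, observe $f(y+\delta u)$, and take a small step against the vector $f(y+\delta u)u$. Here are three ways to explain why this helps.
\begin{enumerate}
\item Expansion: If $f$ is smooth, Taylor's formula shows that the mean of this vector is nearly proportional to $\nabla f(y)$. Arguments of this kind are traditional in stochastic approximation \cite{S}.

\item Integration by parts: For general convex $f$, the divergence theorem turns the mean over the sphere into a mean of gradients over the ball. This is the approach of Flaxman, Kalai and McMahan \cite{FKM} and of its recent refinement by He and Zhang \cite{HZ}.

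\item Reflection: Fix a point $z$ that we would like to approach, and cut the sphere along the lines parallel to $y-z$. Each line gives a pair of equally likely samples, and we compare the two directly.
\end{enumerate}

This paper takes the third route. The analysis of gradient descent looks at just one component of the step, the one pointing toward $z$, so there is no need to identify the whole expected step.

\subsection{A sample and its mirror image}

Take $d=1$ and $z<y$. The possible samples are $y-\delta$ and $y+\delta$. Comparing the slopes of two adjacent chords gives
\[
\frac1\delta\E[f(y+\delta u)u]
=\frac{f(y+\delta)-f(y-\delta)}{2\delta}
\ \geq\ \frac{f(y-\delta)-f(z-\delta)}{y-z}.
\]
If costs near $y$ exceed costs near $z$, then the expected step is toward $z$, and a larger excess guarantees a larger step.

In higher dimensions we make the same comparison on each line parallel to $y-z$. The two points where such a line meets the sphere are exchanged by a reflection, which preserves the uniform distribution. Averaging over the lines therefore involves no Jacobian.

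\subsection{Guarantees and analysis outline}

The model is that of \cite{FKM}. A closed convex set $S\subseteq\reals^d$ lies between the balls of radii $r$ and $R$ about the origin. Convex costs $c_1,\dots,c_n\colon S\to[-C,C]$ are fixed before play begins. In round $t$ the player picks $x_t\in S$ and is told only $c_t(x_t)$. We write
\[
\reg=\E\bigg[\sum_{t=1}^n c_t(x_t)\bigg]-\inf_{x\in S}\sum_{t=1}^n c_t(x).
\]
With the algorithm, parameters and range of $n$ of \cite[Theorem~1]{FKM}, we prove
\begin{equation}\label{eq:main}
\reg\leq 3Cn^{5/6}\sqrt[3]{12\,dR/r}.
\end{equation}
This is exactly the value of the last expression in their proof. The statement in the arXiv version omits the $12$. That omission is a slip: Section~\ref{sec:const} shows that, for these parameters, the inequality is false without it.

For $L$-Lipschitz costs we prove \cite[Theorem~2]{FKM}, with leading constant $5/3$ in place of $2$. For an arbitrary convex body of diameter $D$, we recover their two headline bounds as printed,
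\[
6n^{5/6}dC\qquad\text{and}\qquad 6n^{3/4}d\bigl(\sqrt{CLD}+C\bigr).
\]

The proof has three parts. Lemma~\ref{lem:reflect} is the reflection argument, and is the new one. Lemma~\ref{lem:descent} is Zinkevich's telescoping sum \cite{Z}. Observation~\ref{obs:ball} is the definition of convexity, applied to a point and a ball.

\subsection{Related work}

The algorithm is from \cite{FKM}. Kleinberg \cite{K} independently adapted Zinkevich's method to bandit feedback. The analysis in \cite{FKM} averages each cost over a ball, finds the gradient of the average by Stokes' theorem, and bounds the regret on the averaged costs. It then returns to the true costs through an effective Lipschitz constant. The textbook treatments of the Lipschitz case, \cite[Chapter~6]{H} and \cite[Chapter~5]{L}, use the same smoothing. More elaborate algorithms achieve regret of order $\sqrt n$, up to logarithms and powers of $d$ \cite{BEL,BJLR}.

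The closest work, and the simplest earlier proof we know, is that of He and Zhang \cite[Appendix~A, Step~1]{HZ}. They apply the divergence theorem to the cost multiplied by an affine vector field, which handles the incurred cost and the expected step together. Their argument is short, but it rests on a fair amount of analysis. It uses that a convex function is Lipschitz on interior balls, that it has a gradient almost everywhere, and that the divergence theorem holds for Lipschitz vector fields. It also uses the ratio of the area of the sphere to the volume of the ball.

Our simplification is to replace all of this by an inequality among three collinear points. In exchange we use Observation~\ref{obs:ball} twice, where they need it once. The second use is what produces the exponent $5/6$ of \cite{FKM}. He and Zhang go beyond that theorem and obtain $3/4$ for all bounded costs with different parameters. We do not recover their improvement.

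Observation~\ref{obs:ball} condenses the convexity arguments behind Observations~1--3 of \cite{FKM}, and our first use of it is the same as the use in \cite{HZ}. Pairing by reflection is a classical device in probability \cite{LR}. In derivative-free optimization, Saha, Koren and Mansour \cite{SKM} use a reflection about the gradient to compute the mean of a sign-based estimate. Our mirror is determined by the comparison point instead, which is why no gradient has to exist.

\subsection{Notation}

We write $|x|$ for the Euclidean norm and $\B$ for the closed unit ball, so that $r\B\subseteq S\subseteq R\B$. The symbol $\E_u$ denotes the average over a uniformly random unit vector $u$. In any orthonormal basis, the squared coordinates of $u$ are identically distributed and sum to $1$. Hence, for every $w\in\reals^d$,
\begin{equation}\label{eq:moment}
\E_u[(u\cdot w)^2]=|w|^2/d.
\end{equation}

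For a closed convex set $K$, let $\Proj_K(p)$ be the point of $K$ nearest to $p$. We use the standard fact that $|\Proj_K(p)-z|\leq|p-z|$ for all $z\in K$. Functions are taken to be Borel measurable, as is implicit in speaking of expected regret.

\section{Bounding the expected step with a single reflection}

\begin{lemma}\label{lem:reflect}
Let $f$ be bounded and convex on a convex set that contains the spheres of radius $\delta>0$ about $y$ and $z$. If $f(y+\delta u)-f(z+\delta u)\geq m$ for every unit vector $u$, then
\[
m\leq\frac d\delta\,\E_u\bigl[f(y+\delta u)\;u\cdot(y-z)\bigr].
\]
\end{lemma}

\begin{proof}
Let $w=y-z$. If $w=0$, both the hypothesis and the conclusion say $m\leq0$. Otherwise, let $u'$ be the mirror image of $u$ in the hyperplane orthogonal to $w$:
\[
u'=u-sw,\qquad s=2(u\cdot w)/|w|^2.
\]
Suppose $u\cdot w>0$. The points $z+\delta u'$, $y+\delta u'$ and $y+\delta u$ lie on a line in this order, separated by the steps $w$ and $\delta sw$. By convexity,
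\[
\frac{f(y+\delta u)-f(y+\delta u')}{\delta s}\ \geq\ f(y+\delta u')-f(z+\delta u')\ \geq\ m.
\]
Multiply by $\delta s\,(u\cdot w)$ and use $u'\cdot w=-u\cdot w$ to get
\[
f(y+\delta u)\,u\cdot w+f(y+\delta u')\,u'\cdot w\ \geq\ 2\delta m\,\frac{(u\cdot w)^2}{|w|^2}.
\]
This inequality is symmetric in $u$ and $u'$, and trivial when $u\cdot w=0$, so it holds for every $u$. Now average over $u$. Since $u'$ is also uniform, the two terms on the left have the same mean. By (\ref{eq:moment}), the right side has mean $2\delta m/d$.
\end{proof}

The number $m$ may be negative, as it will be in rounds where the player beats the comparison point.

\section{Descent along arbitrary vectors}

The next lemma is Zinkevich's \cite{Z}. It holds for any bounded sequence of steps, whether or not they are gradients.

\begin{lemma}\label{lem:descent}
Let $K\subseteq R\B$ be closed and convex, let $|g_1|,\dots,|g_n|\leq C$, and let $\nu=\frac{R}{C\sqrt n}$. If $y_1=0$ and $y_{t+1}=\Proj_K(y_t-\nu g_t)$, then for every $z\in K$,
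\[
\sum_{t=1}^n g_t\cdot(y_t-z)\leq RC\sqrt n.
\]
\end{lemma}

\begin{proof}
We have
\[
|y_{t+1}-z|^2\leq|y_t-\nu g_t-z|^2\leq|y_t-z|^2-2\nu\,g_t\cdot(y_t-z)+\nu^2C^2.
\]
Summing over $t$ gives $2\nu\sum_t g_t\cdot(y_t-z)\leq|z|^2+n\nu^2C^2\leq2R^2$.
\end{proof}

\subsection{Algorithm and analysis}

Figure~\ref{fig:alg} recalls the algorithm.

\begin{figure}[h]
\hrule\medskip
$\mathrm{BGD}(\alpha,\delta,\nu)$. Start from $y_1=0$. In round $t$:
\begin{itemize}\itemsep 1pt
\item draw a fresh uniformly random unit vector $u_t$;
\item play $x_t=y_t+\delta u_t$ and set $g_t=c_t(x_t)u_t$;
\item move to $y_{t+1}=\Proj_{(1-\alpha)S}(y_t-\nu g_t)$.
\end{itemize}
\hrule
\caption{The bandit gradient descent algorithm of \cite{FKM}.}\label{fig:alg}
\end{figure}

We need one observation, about shrinking a ball toward a point.

\begin{observation}\label{obs:ball}
Let $0<\alpha\leq1$, and suppose $S$ contains a point $q$ and a ball $p+\rho\B$. Then every point within distance $\alpha\rho$ of $(1-\alpha)q+\alpha p$ lies in $S$ and has cost at most $c_t(q)+2\alpha C$ in round $t$.
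\end{observation}

\begin{proof}
Such a point is $(1-\alpha)q+\alpha b$ for some $b\in p+\rho\B$. Its cost is at most $(1-\alpha)c_t(q)+\alpha c_t(b)\leq c_t(q)+2\alpha C$.
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $\nu=\frac{R}{C\sqrt n}$, $0<\alpha\leq1$ and $0<\delta\leq\alpha^2r/2$. Then $\mathrm{BGD}(\alpha,\delta,\nu)$ plays only points of $S$, and
\begin{equation}\label{eq:general}
\reg\leq\frac{RdC\sqrt n}{\delta}+4\alpha Cn.
\end{equation}
In particular, if $n\geq\left(\frac{3Rd}{2r}\right)^2$, $\delta=\sqrt[3]{\frac{rR^2d^2}{12n}}$ and $\alpha=\sqrt[3]{\frac{3Rd}{2r\sqrt n}}$, then
\[
\reg\leq6\alpha Cn=3Cn^{5/6}\sqrt[3]{12\,dR/r}.
\]
\end{theorem}

\begin{proof}
Fix $x\in S$, let $z=(1-\alpha)x$, and let $u$ be any unit vector. Apply Observation~\ref{obs:ball} to the ball $r\B$. It shows that $S$ contains the ball of radius $\alpha r\geq\delta$ about each point of $(1-\alpha)S$, so $x_t\in S$. With $q=x$, it also gives
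\begin{equation}\label{eq:first}
c_t(z+\delta u)\leq c_t(x)+2\alpha C.
\end{equation}
Apply it again, to the ball $y_t+\alpha r\B$ and the point $q=y_t+\delta u$. Since $x_t$ is within $2\delta\leq\alpha^2r$ of $y_t+(1-\alpha)\delta u$,
\begin{equation}\label{eq:second}
c_t(x_t)\leq c_t(y_t+\delta u)+2\alpha C.
\end{equation}
Together, (\ref{eq:first}) and (\ref{eq:second}) give the hypothesis of Lemma~\ref{lem:reflect} with $m=c_t(x_t)-c_t(x)-4\alpha C$. So in every run of the algorithm,
\[
c_t(x_t)-c_t(x)-4\alpha C\leq\frac d\delta\,\E_u\bigl[c_t(y_t+\delta u)\;u\cdot(y_t-z)\bigr].
\]
Because $u_t$ is uniform and independent of $y_t$, the right side has the same expectation as $\frac d\delta\,g_t\cdot(y_t-z)$. Take expectations, sum over $t$, and apply Lemma~\ref{lem:descent} with $K=(1-\alpha)S$. This proves (\ref{eq:general}).

For the particular parameters, the condition on $n$ says that $\alpha\leq1$, and we have $\delta=\alpha^2r/3$ and $RdC\sqrt n/\delta=2\alpha Cn$.
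\end{proof}

This completes the proof of the main theorem. The Lipschitz case differs in one line.

\begin{theorem}\label{thm:lip}
Suppose that $|c_t(p)-c_t(q)|\leq L|p-q|$ for all $t$ and all $p,q\in S$. Let $\nu=\frac{R}{C\sqrt n}$, $\delta=n^{-1/4}\sqrt{\frac{RdCr}{3(Lr+C)}}$ and $\alpha=\delta/r$, with $n$ large enough that $\alpha\leq1$. Then $\mathrm{BGD}(\alpha,\delta,\nu)$ plays only points of $S$, and
\[
\reg\leq\tfrac53\,n^{3/4}\sqrt{3RdC(L+C/r)}.
\]
\end{theorem}

\begin{proof}
Feasibility and (\ref{eq:first}) used only $\delta\leq\alpha r$. In place of (\ref{eq:second}), the Lipschitz condition gives $c_t(x_t)\leq c_t(y_t+\delta u)+2\delta L$. The rest of the argument is unchanged, and yields
\[
\reg\leq\frac{RdC\sqrt n}{\delta}+(2\alpha C+2\delta L)n=5\delta(L+C/r)n,
\]
which is the stated bound.
\end{proof}

\subsection{Reshaping}

As in \cite{FKM}, an affine change of coordinates removes the ratio $R/r$. John's theorem \cite{J} states that every compact convex $S\subseteq\reals^d$ with nonempty interior has an invertible affine image with $\B\subseteq T(S)\subseteq d\B$. To cover the approximate rounding used in \cite{FKM}, we assume only that $\B\subseteq T(S)\subseteq R'\B$ with $R'\leq1.01d$. When $d=1$ the set is an interval, and we take $R'=1$. In either case $R'\leq d^2$.

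\begin{corollary}
Let $S$ have diameter $D$. Run BGD on $T(S)$ with the costs $c_t\circ T^{-1}$, tuned as in the proof below. Then $\reg\leq6n^{5/6}dC$. With the tuning for $L$-Lipschitz costs,
\[
\reg\leq3n^{3/4}d\bigl(\sqrt{CLD/2}+C\bigr).
\]
If $n$ is so small that the tuning gives $\alpha>1$, playing any fixed point achieves the bound.
\end{corollary}

\begin{proof}
For the first bound, take $\alpha=\sqrt[3]{R'd/\sqrt n}$ and $\delta=\alpha^2/2$ in Theorem~\ref{thm:bounded}, with radii $1$ and $R'$. Then (\ref{eq:general}) equals $6\alpha Cn=6Cn^{5/6}\sqrt[3]{dR'}\leq6n^{5/6}dC$.

For the second, write $T^{-1}(v)=Av+b$. For each unit vector $v$, both $b+Av$ and $b-Av$ lie in $S$, so $|Av|\leq D/2$. The new costs are therefore $(LD/2)$-Lipschitz. Theorem~\ref{thm:lip} bounds the regret by $\frac53n^{3/4}d\sqrt{3.03\,C(LD/2+C)}$, and $\frac53\sqrt{3.03}<3$.

Each bound is at least $5\alpha Cn$. If $\alpha>1$, this exceeds $2Cn$, the largest possible regret.
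\end{proof}

Since $D/2\leq R$, this implies both forms of the Lipschitz bound in \cite{FKM}, the one stated with $D$ and the one stated with $R$.

\subsection{The constant in the main theorem}\label{sec:const}

The proofs above do not depend on this section. It shows that the $12$ in (\ref{eq:main}) cannot be deleted.

\begin{observation}
Let $d=C=R=1$, $r=1/9$, $S=[-1/9,1]$, and $c_t(x)=(4-9x)/5$ for all $t$. With the particular parameters of Theorem~\ref{thm:bounded}, the regret of BGD exceeds $3Cn^{5/6}\sqrt[3]{dR/r}$ for all large $n$.
\end{observation}

\begin{proof}
The quantity to be exceeded is $6\alpha n/\sqrt[3]{12}<2.63\,\alpha n$. Put $k=9/5$. The best point is $1$ and $\E[x_t]=\E[y_t]$, so
\[
\reg=k\alpha n+k\sum_{t=1}^n\bigl(1-\alpha-\E[y_t]\bigr).
\]
Every term of the sum is nonnegative. We bound the early terms from below.

Before projection, the step is $-\nu g_t=h-\nu c_t(y_t)u_t$, where $h=k\nu\delta=k/(2\alpha n)$. Let $N=\lfloor(1-\alpha)/h\rfloor$. As $n\to\infty$, we have $\alpha\to0$, $Nh\to1$ and $N/n\to0$. For $t\leq N$ the point $th$ lies in $(1-\alpha)S$, so projection does not increase the distance to it. Since $u_t$ has mean zero and is independent of $y_t$,
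\[
\E\bigl[(y_{t+1}-th)^2\bigr]\leq\E\bigl[(y_t-(t-1)h)^2\bigr]+1/n.
\]
Hence $\E[y_t]\leq(t-1)h+\sqrt{N/n}$ for $t\leq N$. The first $N$ terms of the sum total at least
\[
N\bigl(1-\alpha-\sqrt{N/n}\bigr)-\frac{N^2h}{2}=\frac{1-o(1)}{2h}=(1-o(1))\frac{\alpha n}{k}.
\]
So the regret is at least $(k+1-o(1))\alpha n=(2.8-o(1))\alpha n$.
\end{proof}

\subsection{Conclusions}

The guarantees of \cite{FKM} follow from convexity along lines and two properties of the random direction: it is invariant under reflections, and it has the second moment (\ref{eq:moment}). The algorithm never sees a gradient, and its analysis does not need one either.

Lemma~\ref{lem:reflect} keeps only the smallest cost difference between the two spheres. Its proof actually controls an average of cost differences, weighted by $(u\cdot w)^2$, whereas the player pays an unweighted average. Inequality (\ref{eq:second}) bridges the two crudely. We leave open whether an equally elementary argument can avoid this loss and reach the $O(n^{3/4})$ bound of \cite{HZ} for all bounded costs.

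\end{document}
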